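\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\cost}{cost}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
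\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\Large\bf When Does an Exposure Variable Make\\[3pt] Feature Screening Model-Free?}\\
\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Guarantees for model-free screening assume that every active predictor has a large marginal utility, which is itself an assumption on the model. We show that an exposure variable can make this assumption unnecessary. Take any distribution of the predictors, and reweight each predictor by a small random factor that depends roughly on the exposure. With high probability, the conditional correlation utility of every predictor is then at least a power of its true importance, up to logarithmic factors. The bound holds simultaneously for all sparse models in a nonparametric class, including pure interactions and effects that vary with the exposure, and it yields sure screening in linear time. For conditionally independent binary predictors we find the exact limits. Let the predictor distribution and the effects have smoothness $\alpha$ and $m$ in the exposure. Efficient screening is possible if $\alpha<m$, and impossible for all statistical query procedures if $\alpha>m$. With $s$ active predictors the best power is $\rho^{s-1}$, where $\rho=m/(m-\alpha)$, and the largest tractable model size among $p$ predictors is asymptotically $\log\log p/\log\rho$. A dichotomy for unperturbed designs shows that either conditional covariances solve the problem at almost linear cost, or every query procedure needs a power of $p$ that grows linearly with $s$.

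\medskip
\noindent{\bf KEY WORDS:} conditional screening; exposure variable; faithfulness; statistical queries; sure screening property.
\end{abstract}

\csection{Introduction}

Many studies record far more predictors than observations, although the response depends on only a few of them. Feature screening handles such data by scoring each predictor separately and keeping those with the highest scores. Fan and Lv (2008) developed the idea for linear models. Zhu et al.\ (2011) and Li et al.\ (2012) gave scores that can be computed without specifying a model. When the effects change with an exposure variable, such as age, time or location, the scores are computed conditionally on it. This was done for varying coefficient models by Liu et al.\ (2014) and Fan et al.\ (2014), and without a model by Wen et al.\ (2018), Zhou et al.\ (2018) and Tong et al.\ (2023). Our starting point is the C-SIRS procedure of Zhou et al.\ (2018). Its score is the mean squared conditional correlation between a predictor and the indicators $\one(Y\le y)$ of the response.

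These procedures are model-free, but their guarantees are not. Each guarantee assumes that all active predictors have population scores above some threshold. The assumption can fail when a predictor acts only through an interaction, or when correlated predictors cancel its effect. The usual defence is that exact failures are exceptional among models (B\"uhlmann et al., 2010; Boeken et al., 2024), although near failures are common (Uhler et al., 2013). A model-free guarantee needs something different: a condition on the distribution of the predictors under which the score detects every active predictor in \emph{every} model. We call such a distribution faithful. Without an exposure variable there is little hope of this. No distribution of binary predictors with full support is faithful, and finding a parity of $s$ among $p$ fair coins has statistical query cost $p^{\Omega(s)}$ (Blum et al., 1994).

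We show that an exposure variable changes the answer. A model that hides a predictor from C-SIRS must cancel its conditional correlation at every value of the exposure. If the distribution of the predictors moves more irregularly than the effects can, the cancellation cannot be maintained. Our results make this precise.
\begin{enumerate}
\item After an arbitrarily small rough perturbation of any design, the C-SIRS utility dominates a power of the true importance, simultaneously over a nonparametric class of models (Theorem~\ref{th:faith}). The predictors may be discrete or continuous and arbitrarily dependent. Sure screening follows with no marginal signal, linearity or index condition (Theorem~\ref{th:sure}).
\item For conditionally independent binary predictors we find the exact power (Theorem~\ref{th:sharp}). We also find the critical roughness and the critical model size for efficient screening (Theorem~\ref{th:phase}).
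\item In that binary setting, and with no perturbation, either screening by conditional covariances has almost linear cost, or no query procedure is efficient (Theorem~\ref{th:dich}).
\end{enumerate}

The closest earlier work is in learning theory. Mossel et al.\ (2004) observed that almost every product distribution is faithful for the finite class of noiseless Boolean functions. Arpe and Mossel (2008) learned such a function from several product distributions with different biases, the function being the same in each. Quantitative results under a random perturbation were proved by Kalai and Teng (2008) and Cornacchia et al.\ (2025) for product distributions, and by Chandrasekaran and Klivans (2025) for sparse Markov random fields. There the model is fixed before the perturbation is drawn. Here it is chosen afterwards, from an infinite-dimensional class, and it may vary with the exposure. The model can therefore try to track the perturbation, and this is what produces the thresholds above.

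From that literature we borrow the idea of treating a covariance as a polynomial in the perturbation. Our descent through its derivatives is analogous to Norris's lemma (Norris, 1986; Hairer and Pillai, 2013). Playing small-ball probabilities against covering numbers is familiar from embedding theorems (Sauer et al., 1991). In spatial statistics, fine-scale variation in a covariate is known to help separate it from a smooth confounder (Paciorek, 2010).

Section 2 sets up the problem and gives the general guarantees. Section 3 determines their limits. Section 4 discusses what remains open, and the Appendix contains the proofs.

\csection{Conditional Screening without a Marginal Signal Condition}
\csubsection{Some Preliminaries}

Let $Y$ be a real response, $\x=(X_1,\ldots,X_p)$ the predictors and $u$ a continuous exposure variable. After monotone transformations we take $\x\in[0,1]^p$ and $u$ uniform on $[0,1]$. The conditional law of $\x$ given $u$ is the \emph{design}. The conditional distribution function $F_y=F(y\mid\x,u)$ is the \emph{model}. We write $\x_{-k}$ for $\x$ without $X_k$, and $|\cdot|$ for both cardinality and Lebesgue measure. The norm $\|f\|_a$ is the largest of the supremum norms of the derivatives of $f$ of orders $0,\ldots,\lfloor a\rfloor$ and, if $a$ is not an integer, the $(a-\lfloor a\rfloor)$-H\"older constant of the last one.

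For a function $g(\x,u)$ with values in $[0,1]$, put
\[
c_k(g,u)=\cov(X_k,g\mid u),\qquad v_k(g,u)=E\{\var(g\mid\x_{-k},u)\mid u\}.
\]
With $E_y$ denoting an average over the marginal law of $Y$, define
\[
\kappa_k=E_y\int_0^1c_k^2(F_y,u)\,du,\qquad \Delta_k=E_y\int_0^1v_k(F_y,u)\,du .
\]
The quantity $\Delta_k$ is the true importance of $X_k$. It is the numerator of the coefficient of Azadkia and Chatterjee (2021), applied to $-Y$, and it vanishes exactly when $Y$ is independent of $X_k$ given $(\x_{-k},u)$. The active set is $\calA=\{k:\Delta_k>0\}$. The C-SIRS utility is
\[
\omega_k=E_y\int_0^1\corr^2\{X_k,\one(Y\le y)\mid u\}\,du,
\]
with $0/0=0$. Both variances are at most $1/4$, so $\omega_k\ge16\kappa_k$. We seek a lower bound on $\kappa_k$ in terms of $\Delta_k$.

No such bound holds if the design is as smooth in $u$ as the model may be. Suppose $\x$ is binary with full support. Fix a set $S$ of $s\ge2$ predictors, and let $\pi(\cdot\mid u)$ be the mass function of $\x_S$. For a small $c>0$ consider the binary response with
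\begin{equation}\label{eq:parity}
\Pr(Y=1\mid\x,u)=\tfrac12+c\,(-1)^{\sum_{j\in S}X_j}\big/\pi(\x_S\mid u).
\end{equation}
This model is as smooth as $\pi$, and all of $S$ is active. Yet summing over any one coordinate shows that, given $u$, the response is independent of every proper subvector of $\x_S$. Hence $\omega_k=0$ for all $k\in S$.

We therefore study designs in which each predictor has a rough dependence on $u$ of its own. Fix $\alpha>0$ and $M=\lceil\alpha\rceil$. Let $\psi(u)=\{4u(1-u)\}^M$ on $[0,1]$ and $\psi=0$ elsewhere. With independent $\zeta_{li}$ uniform on $[-1,1]$, define
\[
\xi(u)=(1-2^{-\alpha})\sum_{l\ge0}2^{-l\alpha}\sum_{i=0}^{2^l-1}\zeta_{li}\,\psi(2^lu-i).
\]
Then $|\xi|\le1$. For $a<\alpha$ the inner sum has norm $\|\cdot\|_a=O(2^{la})$, so $\|\xi\|_a$ is bounded by a constant. The case $\alpha=1/2$ has the roughness of Brownian motion.

Take an independent copy $\xi_{k,D}$ of $\xi$ for each predictor $k$ and each dyadic interval $D\subset[0,1]$. Let $D_l(x)$ be the dyadic interval of length $2^{-l}$ that contains $x$. Given an \emph{arbitrary} base design $P_0$ and $\delta\in(0,1/2]$, the \emph{perturbed design} is
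\begin{equation}\label{eq:design}
P(d\x\mid u)\propto\prod_{k=1}^pw_k(x_k,u)\,P_0(d\x\mid u),\qquad
w_k(x,u)=1+\delta\sum_{l\ge1}2^{-l}\xi_{k,D_l(x)}(u).
\end{equation}
Each weight lies in $[1-\delta,1+\delta]$. The support of $\x$ and the conditional odds ratios among predictors are unchanged. The weights are drawn once and are not known to the statistician.

Given a sample of size $n$, divide $[0,1]$ into $J$ equal bins. Let $\wh c_{kj}(y)$ be the empirical covariance of $X_k$ and $\one(Y\le y)$ among the observations whose exposure is in bin $j$, and zero if there are none. Put
\[
\wh\kappa_k=\frac1{nJ}\sum_{i=1}^n\sum_{j=1}^J\wh c_{kj}^{\,2}(Y_i),
\]
and let $\wh\calA$ index the $d$ largest $\wh\kappa_k$. This is C-SIRS with bins in place of a kernel and without the variance normalization. After the responses are sorted, cumulative sums give all $p$ scores in $O(np)$ operations.

\csubsection{Theoretical Properties}

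Let $\calG$ be a class of measurable functions from $[0,1]^s\times[0,1]$ to $[0,1]$. A \emph{$\calG$-model} is one for which there is an $s$-tuple $S$ of distinct indices such that, for each $y$, $F(y\mid\x,u)=g_y(\x_S,u)$ with $g_y\in\calG$. We impose three conditions, with constants $K\ge1$ and $\nu,\beta>0$.
\begin{enumerate}
\item[(A1)] \textit{(The Entropy)} For every probability measure $\Pi$ on $[0,1]^{s+1}$ and every $\epsilon\in(0,1)$, the class $\calG$ contains an $\epsilon$-net in $L^1(\Pi)$ of cardinality at most $\exp(K\epsilon^{-\nu})$.
\item[(A2)] \textit{(The Continuity)} $|g(\x,u)-g(\x',u)|\le K\|\x-\x'\|_\infty^\beta$ for all $g\in\calG$ and all $\x,\x',u$.
\item[(A3)] \textit{(The Roughness)} $\alpha\nu<1$.
\end{enumerate}
Conditions (A1) and (A2) limit only the size and regularity of the class. Standard entropy bounds (van der Vaart and Wellner, 1996, Section 2.7) give the following examples.
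\begin{itemize}
\item A H\"older ball of any order $r>0$ in $(\x_S,u)$ has $\nu=(s+1)/r$.
\item Varying coefficient models with an unknown Lipschitz link and coefficients of bounded variation, under uniform bounds on these norms, have $\nu=1$. The coefficients may jump.
\item Arbitrary functions of $s$ binary predictors with $m$ bounded derivatives in $u$, extended multilinearly in $\x$, have $\nu=1/m$. Here (A3) reads $\alpha<m$.
\end{itemize}

\begin{theo}[Faithfulness]\label{th:faith}
Under (A1)--(A3) there is a constant $C_1\ge1$, depending only on $s,K,\nu,\beta$ and $\alpha$, with the following property. Take any $p\ge s$, any base design $P_0$, any $\delta\in(0,1/2]$ and any $t\in(0,1/3]$. With probability at least $1-t$, the design \eqref{eq:design} satisfies
\begin{equation}\label{eq:main}
\omega_k\ \ge\ \kappa_k\ \ge\ \Big\{\frac{\delta\,\Delta_k}{\log(p/t)}\Big\}^{C_1}
\qquad\text{for every $\calG$-model and every $k$.}
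\end{equation}
In particular, almost surely, every active predictor of every $\calG$-model has $\omega_k>0$.
\end{theo}

The event in Theorem~\ref{th:faith} concerns the design alone. The model may be chosen with full knowledge of the weights, as it was in \eqref{eq:parity}. The exponent does not depend on $P_0$, so the theorem rules out cancellation by correlated predictors as well as hidden interactions.

To estimate $\kappa_k$ we need a weak form of the usual smoothness assumption.
\begin{enumerate}
\item[(C1)] \textit{(The Conditional Moments)} There are $L,a>0$ such that, for all $k$, $y$ and $J$, each of $E(X_k\mid u)$, $\Pr(Y\le y\mid u)$ and $E\{X_k\one(Y\le y)\mid u\}$ is within $LJ^{-a}$, in $L^1[0,1]$, of the step function of its averages over the $J$ bins.
\end{enumerate}
Write $\Lambda=E\lambda_{\max}\{\cov(\x\mid u)\}$.

\begin{theo}[Sure Screening and Ranking Consistency]\label{th:sure}
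Fix a design satisfying \eqref{eq:main} and a $\calG$-model satisfying (C1), with $\calA\ne\emptyset$. Put $\kappa_*=\{\delta\min_{k\in\calA}\Delta_k/\log(p/t)\}^{C_1}$. There is a universal constant $C_2$ such that, if
\[
J^a\ge C_2L/\kappa_*,\qquad n\ge C_2J\kappa_*^{-2}\log(pJ/t),\qquad d\ge\Lambda/(2\kappa_*),
\]
then $\calA\subseteq\wh\calA$ with probability at least $1-t$. If the predictors are independent given $u$, then also $\min_{k\in\calA}\wh\kappa_k>\max_{k\notin\calA}\wh\kappa_k$ on the same event.
\end{theo}

Suppose $s$ is fixed and $L$, $\Lambda$, $1/\delta$ and $1/\min_{k\in\calA}\Delta_k$ are bounded by powers of $\log p$. Then $n$ and $d$ can be taken to be powers of $\log p$, so $p$ may grow like $\exp(n^c)$ for some $c>0$. For example, $L$ and $\Lambda$ are bounded when $P_0$ is a product over blocks of bounded size, and the block laws (in total variation) and the functions in $\calG$ are uniformly H\"older in $u$. No moment of $Y$ is required.

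\csection{The Limits of Model-Free Screening}

In this section the design satisfies the following condition.
\begin{enumerate}
\item[(B)] The predictors take values in $\{0,1\}$ and are independent given $u$, with means $\mu_k(u)\in[1/10,9/10]$.
\end{enumerate}
Fix an integer $m\ge1$. Let $\calG_{s,m}$ consist of all $g:\{0,1\}^s\times[0,1]\to[0,1]$ with $\|g(\ba,\cdot)\|_m\le1$ for every $\ba$. For $0<a<m$ put $\rho_a=m/(m-a)$.

\csubsection{The Exact Signal Exponent}

\begin{theo}\label{th:sharp}
Let $2\le s<p$.

(a) Let $\alpha<m$, and suppose $P_0$ satisfies (B) with means in $[1/4,3/4]$. There is $C=C(\alpha,m,\delta)$ such that, with probability at least $1-p^{-2}$, the design \eqref{eq:design} satisfies
\[
\kappa_k\ \ge\ \Big[\frac{\Delta_k}{\{2^s\log(p/\Delta_k)\}^{C}}\Big]^{\rho_\alpha^{s-1}}
\]
for every $\calG_{s,m}$-model and every $k\in\calA$.

(b) Take any design satisfying (B) with $\max_k\|\mu_k\|_a\le L$, where $0<a<m$. There is $C=C(a,m,L)$ such that, for every set $S$ of size $s$ and every $\tau\in(0,1]$, some $\calG_{s,m}$-model with binary response has $\calA=S$ and
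\[
\Delta_k\ge e^{-Cs^2}\tau^2,\qquad \kappa_k\le\tau^{2\rho_a^{s-1}}\qquad(k\in S).
\]
\end{theo}

Take $P_0$ to be $p$ fair coins, independent of $u$. The perturbed means are $\mu_k=w_k(1,\cdot)/\{w_k(0,\cdot)+w_k(1,\cdot)\}$, so part (b) applies for every $a<\min(\alpha,m)$. If $\alpha<m$, letting $a\uparrow\alpha$ shows that the exponent $\rho_\alpha^{s-1}$ in part (a) cannot be lowered. If $\alpha\ge m$, letting $a\uparrow m$ shows that \eqref{eq:main} fails for every exponent. Thus (A3) cannot be relaxed. The models in part (b) have $1/4\le\Pr(Y=1\mid\x,u)\le3/4$, hence $\omega_k\le60\kappa_k$, and the same conclusions hold for $\omega_k$.

\csubsection{Comparison with All Query Procedures}

When conditional screening fails, one may hope that another fast method succeeds. We examine this in the statistical query model of Kearns (1998), with $Y\in\{0,1\}$. A \emph{query procedure} adaptively asks for the expectations of at most $q\ge1$ functions $\phi(Y,\x,u)\in[-1,1]$. Each answer may be off by a tolerance $\vartheta\le1$, and the output must be correct for all such answers. The procedure may know the design. Its \emph{cost} is $q/\vartheta^2$. Up to a logarithm, this is the number of function evaluations used when the queries are answered by fresh sample averages.

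Let $\cost_p(s,\Delta)$ be the infimum of the costs of procedures that, for every $\calG_{s,m}$-model with binary response, return a set $\wh\calA$ with
\[
\{k:\Delta_k\ge\Delta\}\subseteq\wh\calA\subseteq\calA .
\]
For a sequence of designs indexed by $p$, define the cost exponent
\[
\calE(s)=\sup_{\Delta>0}\ \limsup_{p\to\infty}\frac{\log\cost_p(s,\Delta)}{\log p}.
\]
The next theorem involves no random perturbation.

\begin{theo}[Dichotomy]\label{th:dich}
Take any sequence of designs satisfying (B), with $\sup_{p,k}\|\mu_k\|_a<\infty$ for some $a\in(0,1)$. Exactly one of the following holds.
\begin{enumerate}
\item[(I)] $\calE(s)\le1$ for every $s$. This is achieved by thresholding the binned conditional covariances
\begin{equation}\label{eq:query}
E\big[\{X_k-\mu_k(u)\}\,Y\,\one(\x_U=\ba,\ u\in I)\big].
\end{equation}
Here $I$ is a bin, $|U|<s$ and $U\subseteq R\setminus\{k\}$. The set $R$ does not depend on the model, and its size is an arbitrarily small power of $p$.
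\item[(II)] There is $c>0$ such that $\calE(s)\ge cs$ for all large $s$.
\end{enumerate}
Case (II) holds whenever $\sup_{p,k}\|\mu_k\|_m<\infty$.
\end{theo}

So there is no intermediate regime in which a more elaborate query procedure has a bounded cost exponent while screening by \eqref{eq:query} does not. For perturbed fair coins we can locate the boundary, and we can let $s$ grow.

\begin{theo}[Thresholds]\label{th:phase}
For each $p$ let $P_0$ be $p$ fair coins independent of $u$, perturbed as in \eqref{eq:design} with fixed $\alpha$ and $\delta$.

(a) If $\alpha<m$, case (I) holds almost surely, with $R=\emptyset$. If $\alpha>m$, case (II) holds.

(b) Let $\alpha<m$ and $c>0$, and put
\[
s=\Big\lfloor\frac{c\,\log\log p}{\log\{m/(m-\alpha)\}}\Big\rfloor,\qquad\Delta=\exp\{-(\log\log p)^3\}.
\]
If $c<1$, then almost surely $\cost_p(s,\Delta)\le p^{1+o(1)}$. If $c>1$, then $\cost_p(s,\Delta)$ grows faster than every power of $p$.
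\end{theo}

For $c<1$ the design need not be known. If $\min_{k\in\calA}\Delta_k\ge\Delta$, then Theorem~\ref{th:sharp}(a) and the proof of Theorem~\ref{th:sure} show that the scores $\wh\kappa_k$ rank the active predictors first with $n=p^{o(1)}$ observations.

\csection{A Brief Discussion}

Dependence of the predictors on the exposure is usually treated as a nuisance, and it is assumed to be smooth. Our results show that rough dependence is useful. It turns the marginal signal assumption into a theorem about the design, valid for a whole class of models at once.

The conclusions have limits. The roughness in \eqref{eq:design} is a real assumption on the design. It is small for each predictor, but need not be small in total variation for the whole vector. The exponents grow exponentially with $s$, necessarily so by Theorem~\ref{th:sharp}(b), and our bounds are not practical sample size formulas. The computational lower bounds concern query procedures only. We have not determined the exact exponent for dependent or continuous predictors, nor which case of the dichotomy holds at $\alpha=m$. It would also be interesting to know whether the dichotomy extends to dependent predictors.

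\scsection{Appendix: Proof of Theorems}

Throughout, $C$ may change from line to line. It depends only on the parameters allowed in the statement being proved.

\scsubsection{Appendix A: Proof of Theorem \ref{th:faith}}

The first lemma says that a quadratic evaluated along $\xi$ is rarely small where its slope is large. Put $c_0=(1-2^{-\alpha})/2$.

\begin{lemma}\label{le:step}
Let $I$ be a dyadic interval and $h=2^{-l}\le|I|$. Let $q(z,u)$ be a polynomial of degree at most two in $z$, with nonrandom coefficients measurable in $u$. If $\eta>0$, $0<\lambda<1$ and $0<\epsilon\le c_0\lambda^{M+1}h^\alpha\eta$, then
\[
\Pr\Big[\,\big|\{u\in I:\ |q(\xi(u),u)|\le\epsilon,\ |\partial_zq(\xi(u),u)|\ge\eta\}\big|>4\lambda|I|\,\Big]\le e^{-\lambda|I|/h}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:step}]
Call the displayed set bad. Condition on all coefficients of $\xi$ outside level $l$. Divide $I$ into $|I|/h$ dyadic cells, and remove a piece of length $\lambda h/2$ from both ends of each. The removed set has measure $\lambda|I|$. At a remaining point $u$ the level-$l$ bump is at least $\lambda^M$, so $\xi(u)$ is uniform on an interval of length at least $4c_0h^\alpha\lambda^M$.

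The set $\{z:|\partial_zq|\ge\eta\}$ consists of at most two intervals, on each of which $q$ is monotone. Hence $\{z:|q|\le\epsilon,\ |\partial_zq|\ge\eta\}$ has measure at most $4\epsilon/\eta$. So a remaining point is bad with probability at most $\lambda$.

Let $V_i\in[0,1]$ be the fraction of cell $i$ that is bad and not removed. It depends only on that cell's level-$l$ coefficient, so the $V_i$ are independent. Also $Ee^{V_i}\le1+(e-1)\lambda\le e^{2\lambda}$. Markov's inequality gives $\Pr(\sum_iV_i>3\lambda|I|/h)\le e^{-\lambda|I|/h}$.
\end{proof}

The second lemma applies this to one derivative at a time, uniformly over a family of polynomials. Let $\bxi=(\xi_1,\ldots,\xi_N)$ consist of independent copies of $\xi$. Write $\partial^\gamma$ for a partial derivative in $\z\in\mathbb R^N$, of order $|\gamma|$.

\begin{lemma}\label{le:descent}
Let $\alpha\nu<1$ and $\rho=1/(1-\alpha\nu)$. Let $I$ be a dyadic interval, $r\ge1$ an integer, $\eta,\lambda\in(0,1/2]$ and $B\ge1$, with $B|I|\eta^{-\nu}\ge1$. Let $\calQ$ be a nonrandom family of polynomials $Q(\z,u)$, of degree at most two in each coordinate of $\z$, with coefficients measurable in $u$.

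Suppose that for each $\epsilon\in(0,\eta]$ there is $\calQ_\epsilon\subseteq\calQ$ with $\log|\calQ_\epsilon|\le B|I|\epsilon^{-\nu}$ such that every $Q\in\calQ$ has some $\wt Q\in\calQ_\epsilon$ with
\begin{equation}\label{eq:net}
\max_\gamma\ \sup_{\z\in[-1,1]^N}|\partial^\gamma(Q-\wt Q)(\z,u)|\le\epsilon
\end{equation}
for all $u\in I$ outside a set of measure at most $\lambda|I|$.

Then, with probability at least $1-rN^r\exp(-B|I|\eta^{-\nu})$, all $Q\in\calQ$ and all $|\gamma|\le r$ satisfy
\[
\big|\{u\in I:|Q(\bxi(u),u)|\ge\epsilon_*\}\big|\ \ge\ \big|\{u\in I:|\partial^\gamma Q(\bxi(u),u)|\ge\eta\}\big|-5r\lambda|I|.
\]
Here $\epsilon_*=\{(\lambda/B)^{C_0}\eta\}^{\rho^r}$, and $C_0$ depends only on $\alpha$ and $\nu$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:descent}]
Put $\sigma=(c_0/4)\lambda^{M+1}\{\lambda/(4B)\}^\alpha$. Define $\epsilon_r=\eta$ and $\epsilon_{j-1}=(\sigma\epsilon_j)^\rho$ for $j=r,\ldots,1$. Then $\epsilon_{j-1}\le\epsilon_j/2$. Since $\rho+\cdots+\rho^r\le\rho^r/(\alpha\nu)$, we have $\epsilon_0\ge(\sigma^{1/(\alpha\nu)}\eta)^{\rho^r}\ge\epsilon_*$ for a suitable $C_0$.

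Fix $j$, and let $h$ be the power of two with
\[
\lambda\epsilon_{j-1}^\nu/(4B)<h\le\lambda\epsilon_{j-1}^\nu/(2B).
\]
Then $h\le\eta^\nu/B\le|I|$. Since $\sigma\epsilon_j=\epsilon_{j-1}^{1-\alpha\nu}$,
\[
c_0\lambda^{M+1}h^\alpha\,\epsilon_j/2\ \ge\ 2\sigma\epsilon_j\,\epsilon_{j-1}^{\alpha\nu}=2\epsilon_{j-1}.
\]
Take $\wt Q\in\calQ_{\epsilon_{j-1}}$, $|\gamma|=j-1$ and $i\le N$. Condition on all processes except $\xi_i$, and apply Lemma~\ref{le:step} to $\partial^\gamma\wt Q$. With all polynomials evaluated at $(\bxi(u),u)$, it gives
\[
\big|\{u\in I:|\partial^\gamma\wt Q|\le2\epsilon_{j-1},\ |\partial_i\partial^\gamma\wt Q|\ge\epsilon_j/2\}\big|\le4\lambda|I|,
\]
except with probability $\exp(-2B|I|\epsilon_{j-1}^{-\nu})$. A union bound over $\wt Q$, $\gamma$, $i$ and $j$ gives total failure probability at most $rN^r\exp(-B|I|\eta^{-\nu})$.

Outside this event, \eqref{eq:net} shows that for all $Q\in\calQ$, $j\le r$, $|\gamma|=j-1$ and $i\le N$,
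\[
\big|\{u\in I:|\partial^\gamma Q|<\epsilon_{j-1},\ |\partial_i\partial^\gamma Q|\ge\epsilon_j\}\big|\le5\lambda|I|.
\]
Start from the set where a derivative of order $j\le r$ is at least $\eta\ge\epsilon_j$ in absolute value. Remove the derivatives one at a time. Each removal loses measure at most $5\lambda|I|$, and at the end $|Q|\ge\epsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:faith}]
Fix an $s$-tuple $S$, an index $k\in S$ and $\tau\in\{2^{-1},2^{-2},\ldots\}$. In Steps 1 and 2, $\x$ and $\x'$ denote points of $[0,1]^S$. Let $b$ be the smallest power of two with $K(2/b)^\beta\le\tau/4$, and put
\[
\lambda_0=\tau^2b^{-s-1},\qquad\lambda=\lambda_0/(20s),\qquad\eta=9^{-s}(\delta/b)^{2s}\lambda_0^2\,\tau/b .
\]

\step{1} \emph{The covariance is a polynomial in the weights.} Condition on $w_j$ for $j\notin S$, and on $\xi_{j,D}$ for $j\in S$ and $|D|\ne1/b$. The remaining $N=sb$ processes form the vector $\bxi$. Let $\pi_0(\cdot\mid u)$ be the law of $\x_S$ under the design proportional to $\prod_{j\notin S}w_j\,P_0$. It is now nonrandom.

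Replace the values $\xi_{j,D}(u)$ of the remaining processes by variables $z_{j,D}\in[-1,1]$. The weight $w_j(x,u)$ becomes an affine function of $\z$ with values in $[1/2,3/2]$, and its derivative in $z_{j,D}$ is $(\delta/b)\one(x\in D)$. Let $W(\x;\z,u)$ be the product of these weights over $j\in S$. For $g\in\calG$ define
\begin{multline*}
Q_g(\z,u)=\iint(x_k-x_k')\{g(\x,u)-g(\x',u)\}\\
\times W(\x;\z,u)\,W(\x';\z,u)\,\pi_0(d\x\mid u)\,\pi_0(d\x'\mid u).
\end{multline*}
This has degree at most two in each variable. At $\z=\bxi(u)$, the true law of $\x_S$ given $u$ is $\pi=W\pi_0/Z$, where $Z=\int W\,d\pi_0$. Both $W$ and $Z$ lie in $[2^{-s},(3/2)^s]$. Hence $\pi\le3^s\pi_0$ and
\begin{equation}\label{eq:Qc}
|Q_g(\bxi(u),u)|=2Z^2|c_k(g,u)|\le5^s|c_k(g,u)|.
\end{equation}

The product $w_j(x_j,u)w_j(x_j',u)$ and all its derivatives in $\z$ are bounded by $9/4$, and different $j$ involve different variables. So
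\[
|\partial^\gamma(Q_g-Q_{\wt g})(\z,u)|\le5^s\int|g-\wt g|\,\pi_0(d\x\mid u).
\]
Apply (A1) with $\Pi=\pi_0(d\x\mid u)\,du$ and radius $5^{-s}\lambda\epsilon$. By Markov's inequality, the family $\{Q_g\}$ satisfies the hypothesis of Lemma~\ref{le:descent} with $I=[0,1]$ and
\[
B=K(5^s/\lambda)^\nu+\log\{2s^2(sb)^{2s}p^s/(t\tau)\}.
\]
Take $r=2s$. The conclusion of that lemma then fails with probability at most $t\tau/(sp^s)$.

\step{2} \emph{An important predictor makes some derivative large.} Suppose $\int v_k(g,u)\,du\ge2\tau^2$. Since $v_k\le1$, the set $\{u:v_k(g,u)\ge\tau^2\}$ has measure at least $\tau^2$. Fix $u$ in this set and drop it from the notation.

Draw $\x$ from $\pi$, and obtain $\x'$ by resampling coordinate $k$ given the other coordinates in $S$. Conditioning on fewer variables cannot decrease the expected conditional variance. Therefore $E\{g(\x)-g(\x')\}^2\ge2\tau^2$, and so
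\[
\Pr\{|g(\x)-g(\x')|\ge\tau\}\ge\tau^2 .
\]
Partition $[0,1]^S$ into dyadic cubes of side $1/b$. There are $b^{s+1}$ ordered pairs $(R,R')$ of cubes whose sides agree outside coordinate $k$. For one such pair,
\[
\Pr\{\x\in R,\ \x'\in R',\ |g(\x)-g(\x')|\ge\tau\}\ge\lambda_0 .
\]
In particular, $\pi_0(R)$ and $\pi_0(R')$ are both at least $3^{-s}\lambda_0$.

By (A2), $g$ varies by at most $\tau/4$ on any set of $\|\cdot\|_\infty$-diameter at most $2/b$. So $R$ and $R'$ are neither equal nor adjacent. Throughout $R\times R'$, the differences $x_k-x_k'$ and $g(\x)-g(\x')$ therefore have constant signs, and absolute values at least $1/b$ and $\tau/2$ respectively.

Let $\partial^\gamma$ differentiate once in $z_{j,D}$ for each side $(j,D)$ of $R$, and once for each side of $R'$. Thus $|\gamma|=2s$. Each $j\ne k$ contributes the factor $2(\delta/b)^2\one(x_j\in D,\,x_j'\in D)$. Coordinate $k$ contributes two terms, whose integrals are equal by the symmetry between $\x$ and $\x'$. Hence, for every $\z$,
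\[
|\partial^\gamma Q_g|=2^s(\delta/b)^{2s}\Big|\int_R\int_{R'}(x_k-x_k')\{g(\x)-g(\x')\}\,\pi_0(d\x')\,\pi_0(d\x)\Big|\ge\eta .
\]
At most $b^{s+1}$ different $\gamma$ arise as $u$ varies. So a single $\gamma$ has $|\partial^\gamma Q_g|\ge\eta$ on a set of $u$ of measure at least $\lambda_0$.

\step{3} \emph{Conclusion.} On the event of Lemma~\ref{le:descent}, Step 2 gives $|Q_g(\bxi(u),u)|\ge\epsilon_*$ on a set of measure at least $\lambda_0-10s\lambda=\lambda_0/2$. Each of $b$, $1/\lambda$, $1/\eta$ and $B$ is at most a constant power of $\log(p/t)/(\delta\tau)\ge4$. By \eqref{eq:Qc}, for all $g\in\calG$,
\begin{equation}\label{eq:impl}
\int v_k(g,u)\,du>2\tau^2\quad\Longrightarrow\quad\int c_k^2(g,u)\,du\ge\{\delta\tau/\log(p/t)\}^C .
\end{equation}
Both integrals are continuous in $g$ for the $L^1(P_0(d\x\mid u)\,du)$ distance. It thus suffices to check \eqref{eq:impl} on a fixed countable dense subset of $\calG$. So \eqref{eq:impl} defines a measurable event, and we may remove the conditioning.

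Sum the failure probabilities over $S$, $k$ and $\tau$. With probability at least $1-t$, \eqref{eq:impl} holds for all of them. If $V=\int v_k(g,u)\,du>0$, then $V\le1/4$, and some admissible $\tau$ has $2\tau^2<V\le8\tau^2$. This gives $\int c_k^2(g,u)\,du\ge\{\delta V/\log(p/t)\}^{C_1}$ for some $C_1\ge1$. Apply this to $g=g_y$, average over $y$, and use Jensen's inequality. This proves \eqref{eq:main} for $k\in S$. For $k\notin S$ we have $\Delta_k=0$. Letting $t\to0$ gives the last assertion.
\end{proof}

\scsubsection{Appendix B: Proof of Theorem \ref{th:sure}}

We use only (C1) and the bound $\min_{k\in\calA}\kappa_k\ge\kappa_*$.

\step{1} \emph{Uniform estimation.} Let $c_{kj}(y)$ be the covariance of $X_k$ and $\one(Y\le y)$ given that $u$ lies in bin $j$. Put $\phi_k(y)=J^{-1}\sum_jc_{kj}^2(y)$. All covariances are bounded by $1/4$, so (C1) gives $|E\phi_k(Y)-\kappa_k|\le2LJ^{-a}$.

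By Chernoff's bound, every bin holds at least $n/(2J)$ observations, except with probability $Je^{-n/(8J)}\le t/3$. Given the bin labels, the observations in a bin are independent and identically distributed. The functions $(x,y')\mapsto x\one(y'\le y)$, for $y\le\infty$, form a bounded VC-subgraph class, and so do the indicators themselves. The expected maximal deviation of their averages over $n'$ observations is therefore at most $C/\sqrt{n'}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The bounded differences inequality and a union bound give
\[
\max_{k,j}\ \sup_y|\wh c_{kj}(y)-c_{kj}(y)|\le C\{J\log(pJ/t)/n\}^{1/2},
\]
except with further probability $t/3$. By Hoeffding's inequality the same bound holds for $\max_k|n^{-1}\sum_i\phi_k(Y_i)-E\phi_k(Y)|$, except with probability $t/3$. For large $C_2$ we conclude that $\max_k|\wh\kappa_k-\kappa_k|\le\kappa_*/4$ with probability at least $1-t$.

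\step{2} \emph{Counting.} On this event, every predictor whose score is at least that of some active predictor has $\kappa_k\ge\kappa_*/2$. The Cauchy--Schwarz inequality gives
\[
\|\cov\{\x,\one(Y\le y)\mid u\}\|^2\le\lambda_{\max}\{\cov(\x\mid u)\}/4,
\]
so $\sum_k\kappa_k\le\Lambda/4$. There are thus at most $\Lambda/(2\kappa_*)\le d$ such predictors, and $\calA\subseteq\wh\calA$.

If $k\notin\calA$, then for almost every $y$, $F_y$ agrees almost surely with a function of $(\x_{-k},u)$. Under conditional independence this gives $\kappa_k=0$, and so $\wh\kappa_k\le\kappa_*/4$. Active predictors have $\wh\kappa_k\ge3\kappa_*/4$. \qed

\scsubsection{Appendix C: Proof of Theorem \ref{th:sharp}}

For $g\in\calG_{s,m}$ and $k\in S$, let $f=(g|_{x_k=1}-g|_{x_k=0})/2$. This is a function of $\ba\in\{0,1\}^{S\setminus k}$ and $u$, with $\|f(\ba,\cdot)\|_m\le1$. Under (B),
\begin{equation}\label{eq:cv}
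c_k(g,u)=2\mu_k(1-\mu_k)E(f\mid u),\qquad v_k(g,u)=4\mu_k(1-\mu_k)E(f^2\mid u)\le\max_{\ba}f^2(\ba,u).
\end{equation}
We use the Markov brothers' inequality: a polynomial $P$ of degree less than $m$ satisfies $\sup_I|P'|\le2m^2|I|^{-1}\sup_I|P|$ on any interval $I$.

\begin{proof}[Proof of part (a)]
The perturbation preserves conditional independence and changes each odds by a factor between $1/3$ and $3$. So the perturbed design satisfies (B). We apply Lemma~\ref{le:descent} on short intervals, with $\nu=1/m$ and hence $\rho=\rho_\alpha$.

Fix $S$, $k\in S$ and $\tau\in\{2^{-1},2^{-2},\ldots\}$. Let $\ell$ be the power of two with $(\tau/4)^{1/m}/2<\ell\le(\tau/4)^{1/m}$, and fix a dyadic interval $I$ of length $\ell$. Put
\[
\lambda_0=2^{-s}/(4m^2),\qquad\lambda=\lambda_0/(10s),\qquad\eta=(\delta/40)^s\tau/4 .
\]

\step{1} \emph{The polynomial.} Condition on all processes except $\xi_{j,[1/2,1]}$ for $j\in S\setminus k$, and replace these by variables $z_j$. Then $w_j(a_j,u)$ is affine in $z_j$ with slope $\delta a_j/2$. With $\pi_0$ the base mass function of $\x_{S\setminus k}$, put
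\[
Q_g(\z,u)=\sum_{\ba}f(\ba,u)\,\pi_0(\ba\mid u)\prod_{j\in S\setminus k}w_j(a_j,u).
\]
This is multilinear in $N=s-1$ variables. By \eqref{eq:cv},
\[
|c_k(g,u)|\ge0.18\,(2/3)^s\,|Q_g(\bxi(u),u)|.
\]
For $T\subseteq S\setminus k$, the derivative $\partial_T=\prod_{j\in T}\partial_j$ replaces $w_j(a_j,u)$ by $\delta a_j/2$ for each $j\in T$. Now
\[
\one(a_j=1)=a_j,\qquad\one(a_j=0)=\{w_j(a_j,u)-w_j(1,u)a_j\}/w_j(0,u).
\]
Each indicator is thus a combination of $w_j(a_j,u)$ and $a_j$ whose coefficients have absolute sum at most $5$. Multiply these identities over $j$ and use $\pi_0\ge4^{-s}$. This gives
\begin{equation}\label{eq:der}
\max_T|\partial_TQ_g(\z,u)|\ge(\delta/40)^s\max_{\ba}|f(\ba,u)|\qquad(\z\in[-1,1]^N).
\end{equation}

\step{2} \emph{Local entropy.} The unit ball of $\|\cdot\|_m$ on $[0,1]$ has an $\epsilon$-net in the supremum norm of log-cardinality at most $C\epsilon^{-1/m}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). On $I$, subtract the Taylor polynomial of degree $m-1$ at an endpoint, and rescale $I$ to $[0,1]$. The remainder has norm at most $\ell^m$. So the restrictions to $I$ have a net of log-cardinality at most $C\{\ell\epsilon^{-1/m}+\log(2/\epsilon)\}$.

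For $\epsilon\le\eta$ we have $2\ell\epsilon^{-1/m}\ge\{\tau/(4\epsilon)\}^{1/m}\ge1$, and therefore
\[
\log(1/\epsilon)\le2\{\log(4/\tau)+m\}\,\ell\epsilon^{-1/m}.
\]
A function $g$ has $2^s$ components, and $|\partial_T(Q_g-Q_{\wt g})|\le(3/2)^s\sup|g-\wt g|$. Thus the hypothesis of Lemma~\ref{le:descent} holds with $B=C^s\log(p/\tau)$.

Take $r=s-1$. For large $C$ the failure probability is at most $s^se^{-B/2}\le\tau\ell/(sp^{s+2})$. Summing over $I$, $\tau$, $k$ and $S$ gives at most $p^{-2}$. We work on the complementary event.

\step{3} \emph{A local lower bound.} Suppose $v=v_k(g,u_0)>0$. Choose $\tau$ with $\tau\le\sqrt v<2\tau$, and let $I$ be the corresponding interval containing $u_0$. By \eqref{eq:cv}, $|f(\ba,u_0)|\ge\tau$ for some $\ba$. The Taylor polynomial of $f(\ba,\cdot)$ at $u_0$, of degree $m-1$, has error at most $\ell^m\le\tau/4$ on $I$. By the Markov brothers' inequality, its absolute value is at least $\tau/2$ on a subinterval of length $\ell/(4m^2)$ next to its maximizer. There $|f(\ba,\cdot)|\ge\tau/4$.

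By \eqref{eq:der}, a single $T$ has $|\partial_TQ_g|\ge\eta$ on a fraction at least $\lambda_0$ of $I$. Lemma~\ref{le:descent} then gives $|Q_g|\ge\epsilon_*$ on a fraction at least $\lambda_0/2$ of $I$. Hence
\[
\Big\{\frac1{|I|}\int_I|c_k(g,u)|\,du\Big\}^2\ge\Big[\frac{v}{\{2^s\log(p/v)\}^C}\Big]^{\rho^{s-1}}.
\]

\step{4} \emph{Integration.} The left side is at most the square of the dyadic maximal function of $c_k(g,\cdot)$ at $u_0$. By Doob's inequality, that square integrates to at most $4\int c_k^2(g,u)\,du$. Take $g=g_y$, and average over $(y,u_0)$, keeping only the pairs with $v\ge\Delta_k/2$. We obtain
\[
4\kappa_k\ge\{2^s\log(2p/\Delta_k)\}^{-C\rho^{s-1}}E\big\{v^{\rho^{s-1}}\one(v\ge\Delta_k/2)\big\}.
\]
Since $E\{v\one(v\ge\Delta_k/2)\}\ge\Delta_k/2$, Jensen's inequality completes the proof.
\end{proof}

Part (b) needs a standard smoothing lemma.

\begin{lemma}\label{le:smooth}
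Let $0<h\le1$. Suppose $|R|\le A_0$ on $[0,1]$, and on every subinterval of length at most $2h$ the function $R$ is within $A_0h^m$ of a polynomial of degree less than $m$. Then some $\wt R$ satisfies $|\wt R-R|\le A_0h^m$ and $\|\wt R\|_m\le CA_0$, where $C$ depends only on $m$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:smooth}]
Let $h'=1/\lceil1/h\rceil\in[h/2,h]$, and let $P_i$ be the polynomial for $[(i-1)h',(i+1)h']\cap[0,1]$. Fix a smooth $\varphi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. On $[ih',(i+1)h']$ set
\[
\wt R(u)=P_i(u)+\varphi(u/h'-i)\{P_{i+1}(u)-P_i(u)\}.
\]
Then $\wt R$ is smooth and within $A_0h^m$ of $R$. On this interval $|P_{i+1}-P_i|\le2A_0h^m$. By the Markov brothers' inequality, the $j$th derivative of this difference is at most $CA_0h^{m-j}$. Hence $|\wt R^{(m)}|\le CA_0$. Together with $|\wt R|\le2A_0$, this bounds the intermediate derivatives on $[0,1]$.
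\end{proof}

\begin{proof}[Proof of part (b)]
Assume $L\ge1$. Put $\epsilon_j=\tau^{\rho_a^{s-j}}$ for $0\le j\le s$, and write $\z^T=\prod_{i\in T}z_i$. We construct
\[
G(\z,u)=\sum_{T\subseteq S}b_T(u)\,\z^T=\sum_{T\subseteq S}H_T(u)\{\z-\bmu(u)\}^T,\qquad H_T(u)=\partial_TG(\bmu(u),u),
\]
such that, with $A=C^s$,
\begin{equation}\label{eq:ind}
\|b_T\|_m\le A^{s-|T|},\qquad|H_T|\le A^{s-|T|}\epsilon_{|T|}.
\end{equation}
Start with $b_S=H_S=\tau$. Let $|T|=j<s$, and suppose \eqref{eq:ind} holds for all larger sets. Put
\[
G_T(\z,u)=\sum_{U\supsetneq T}b_U(u)\,\z^{U\setminus T},\qquad R(u)=G_T(\bmu(u),u),\qquad h=\epsilon_j^{1/m}.
\]
Then $H_T=b_T+R$ and $|R|\le2^sA^{s-j-1}$.

On an interval of length at most $2h$, let $\bar\bmu$ be the Taylor polynomial of $\bmu$ at the midpoint, of degree $\lceil a\rceil-1$. Each coordinate has error at most $Lh^a$ and norm $\|\cdot\|_m\le C$. By Leibniz's rule, $G_T(\bar\bmu(u),u)$ has $m$th derivative at most $C^sA^{s-j-1}$. It is therefore within $C^sA^{s-j-1}h^m$ of a polynomial of degree less than $m$. Moreover,
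\[
G_T(\bar\bmu(u),u)-R(u)=\sum_{U\supsetneq T}H_U(u)\{\bar\bmu(u)-\bmu(u)\}^{U\setminus T}.
\]
For $|U|=j+i$, Bernoulli's inequality gives
\[
\epsilon_{j+i}\,h^{ia}=h^{m(1-a/m)^i+ia}\le h^m .
\]
So the sum is at most $(2L)^sA^{s-j-1}h^m$ in absolute value. Lemma~\ref{le:smooth} now applies with $A_0=C^sA^{s-j-1}$, where this $C$ does not depend on $A$. Take $b_T=-\wt R$. Then \eqref{eq:ind} holds for $T$, provided the constant defining $A$ is large enough.

Define the model by
\begin{equation}\label{eq:hard}
\Pr(Y=1\mid\x,u)=g_S(\x,u)=\frac12+\frac{G(\x_S,u)}{4(2A)^s}=\frac12+\sum_{T\subseteq S}d_T(u)\{\x-\bmu(u)\}^T .
\end{equation}
By \eqref{eq:ind}, $g_S$ takes values in $[1/4,3/4]$ and belongs to $\calG_{s,m}$. Also $|d_T|\le2^{-s}\epsilon_{|T|}$, and $d_S=\tau/\{4(2A)^s\}$.

For a binary response, $\kappa_k$ and $\Delta_k$ equal $\Pr(Y=0)$ times $\int c_k^2(g_S,u)\,du$ and $\int v_k(g_S,u)\,du$. The terms of \eqref{eq:hard} are orthogonal given $u$. For $k\in S$ it follows that $|c_k(g_S,u)|\le|d_{\{k\}}(u)|\le\epsilon_1$ and $v_k(g_S,u)\ge0.09^sd_S^2$. Since $\Pr(Y=0)\ge1/4$, these are the required bounds.
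\end{proof}

\scsubsection{Appendix D: Proof of Theorem \ref{th:dich}}

Identify a binary model with $g=\Pr(Y=1\mid\x,u)$, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product under the law of $(\x,u)$. The next lemma is a version of the argument of Blum et al.\ (1994).

\begin{lemma}\label{le:sq}
Let $\frac12+G$ be a model drawn at random from a finite family. Let $G'$ be an independent copy of $G$, and put $\chi=(E\langle G,G'\rangle^2)^{1/2}$. Suppose every fixed output is correct with probability at most $1/2$. Then a query procedure that is correct on the whole family has cost at least $1/(8\chi)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:sq}]
Run the procedure with exact answers under the model $g\equiv1/2$. This fixes its queries and its output. Under $\frac12+G$, the mean of a query $\phi$ changes by $\langle\phi^*,G\rangle$, where $\phi^*=\phi(1,\cdot)-\phi(0,\cdot)$ and $|\phi^*|\le2$. By the Cauchy--Schwarz inequality,
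\[
E\langle\phi^*,G\rangle^2=\langle\phi^*\otimes\phi^*,\,E(G\otimes G)\rangle\le4\chi .
\]
So the fixed answers are within tolerance for $\frac12+G$, except with probability $4q\chi/\vartheta^2$. Whenever they are, the fixed output must be correct. Hence $4q\chi/\vartheta^2\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dich}]
For $\epsilon<\tau$, call a set $T$ of predictors \emph{$(\tau,\epsilon)$-hidden} if some function $f(\x_T,u)$ satisfies
\[
\max_{\ba}\|f(\ba,\cdot)\|_m\le1,\qquad\sup|f|\ge\tau,\qquad\sup_u|E(f\mid u)|\le\epsilon .
\]
The empty set is not hidden. Let $N_p(s,\tau,\epsilon)$ be the largest number of pairwise disjoint hidden sets of size at most $s$. There are two cases.

\medskip\noindent{\bf Case 1.} \emph{For all $s$ and all $\tau,\gamma>0$, we have $N_p(s,\tau,p^{-\gamma})\le p^\gamma$ for large $p$.}

Fix $s$, $\Delta$ and $\gamma$, and put $\tau=\sqrt\Delta$. Let $R$ be the union of a largest disjoint family of $(\tau,p^{-\gamma})$-hidden sets of size at most $s$. Then $|R|\le sp^\gamma$, and no set of size at most $s$ that is disjoint from $R$ is hidden.

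Let $\Delta_k\ge\Delta$, and let $f$ be as in \eqref{eq:cv}. Then $|f|\ge\tau$ at some point. Let $U=(R\cap S)\setminus\{k\}$, and freeze $\x_U$ at its value $\ba$ at that point. The resulting function involves only $S\setminus(R\cup\{k\})$, which is not hidden. So
\[
\sup_u|E(f\mid\x_U=\ba,u)|>p^{-\gamma}.
\]
This conditional mean is $a$-H\"older in $u$, with a constant free of $p$. With $J=\lceil Cp^{\gamma/a}\rceil$ bins, it has constant sign and absolute value at least $p^{-\gamma}/2$ on some bin $I$. The expectation \eqref{eq:query} equals
\[
\int_I2\mu_k(1-\mu_k)\Pr(\x_U=\ba\mid u)\,E(f\mid\x_U=\ba,u)\,du .
\]
Its absolute value is at least $3\vartheta$, where $\vartheta=0.03\cdot10^{-s}p^{-\gamma}/J$.

If $k$ is inactive, then $g$ does not depend on $x_k$, and every expectation \eqref{eq:query} is zero. So we query all of them with tolerance $\vartheta$, and keep $k$ if one of its answers exceeds $\vartheta$ in absolute value. This output is correct. There are at most $pJ(2|R|+1)^s$ queries, so the cost is $O(p^{1+(s+2+3/a)\gamma})$. Since $\gamma$ is arbitrary, (I) holds.

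\medskip\noindent{\bf Case 2.} \emph{For some $s_0$ and $\tau,\gamma>0$, we have $N_p(s_0,\tau,p^{-\gamma})>p^\gamma$ for infinitely many $p$.}

Take such a $p$ with $p^{-\gamma}\le\tau/4$, and disjoint hidden sets $T_i$ with functions $f_i$. Each $f_i$ is $1$-Lipschitz in $u$. So among $\lceil2/\tau\rceil$ equal bins there is one on which $|f_i(\ba_i,\cdot)|\ge\tau/2$ for some $\ba_i$. Keep $N\ge p^\gamma/\lceil2/\tau\rceil$ of the sets that share the same bin $I$. For $u\in I$ they satisfy
\[
E(f_i^2\mid u)\ge\var(f_i\mid u)\ge v_*,\qquad v_*=10^{-s_0}\tau^2/16 .
\]

Fix an integer $r\ge1$, and let $p$ be large. For a uniformly random $r$-subset $V$ of the $N$ indices, put
\[
G_V=(4r^m)^{-1}\prod_{i\in V}f_i .
\]
By Leibniz's rule, $\frac12+G_V$ is a $\calG_{s_0r,m}$-model with values in $[1/4,3/4]$. For $i\in V$ and $u\in I$, conditional independence and the Efron--Stein inequality give
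\[
\sum_{k\in T_i}v_k(\tfrac12+G_V,u)\ge(4r^m)^{-2}v_*^{\,r}.
\]
So each $T_i$ with $i\in V$ contains a predictor with $\Delta_k\ge\Delta$, for a constant $\Delta>0$ free of $p$. A correct output therefore meets exactly the sets $T_i$ with $i\in V$. A fixed output is thus correct for at most one $V$.

Let $V'$ be an independent copy of $V$. If $|V\cap V'|=j$, conditional independence gives $|\langle G_V,G_{V'}\rangle|\le p^{-2\gamma(r-j)}$. Also $\Pr(|V\cap V'|\ge j)\le(r^2/N)^j$. Hence
\[
\chi^2\le\sum_{j=0}^r(r^2/N)^jp^{-4\gamma(r-j)}=O(p^{-\gamma r}).
\]
Lemma~\ref{le:sq} gives $\calE(s_0r)\ge\gamma r/2$. Since $\calE$ is nondecreasing, (II) holds.

\medskip
Clearly (I) and (II) exclude each other. Finally, suppose $\|\mu_k\|_m\le L$ for all $k$ and $p$. The function $f=\{x_k-\mu_k(u)\}/(1+L)$ makes every singleton hidden, with $\tau=1/(2+2L)$ and $\epsilon=0$. So Case 2 applies.
\end{proof}

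\scsubsection{Appendix E: Proof of Theorem \ref{th:phase}}

The designs satisfy (B), and $\sup_{p,k}\|\mu_k\|_a<\infty$ for each $a<\alpha$. If $\alpha>m$, Theorem~\ref{th:dich} gives (II). From now on let $\alpha<m$.

\step{1} \emph{Upper bounds.} Let $s\ge2$ and $\Delta$ be either fixed, or as in part (b) with $c<1$. By Theorem~\ref{th:sharp}(a) and the Borel--Cantelli lemma, almost surely the following holds for all large $p$. In every model, $\Delta_k\ge\Delta$ implies $\kappa_k\ge\kappa_*$, where
\[
\log(1/\kappa_*)=\rho_\alpha^{s}\,O\{(\log\log p)^3\}=o(\log p).
\]
Then $\sup_u|c_k(g,u)|\ge\sqrt{\kappa_*}$. For a fixed $a<\min(\alpha,1)$, \eqref{eq:cv} shows that $c_k(g,\cdot)$ is $a$-H\"older with constant $O(s)$. So with $J=p^{o(1)}$ bins, some expectation \eqref{eq:query} with $U=\emptyset$ has absolute value at least $\sqrt{\kappa_*}/(2J)$. These expectations vanish for inactive $k$. Thresholding them costs $p^{1+o(1)}$. Taking countably many fixed pairs $(s,\Delta)$ proves part (a). This also proves part (b) for $c<1$.

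\step{2} \emph{Lower bound.} Fix $a<\alpha$. Let $S$ be a uniformly random set of size $s$, and let $\frac12+G_S$ be the model \eqref{eq:hard} with $\tau=1/2$. For large $p$, every $k\in S$ has $\Delta_k\ge e^{-Cs^2}/4\ge\Delta$. So the only correct output is $S$.

Let $S'$ be an independent copy of $S$. By orthogonality, only sets $T\subseteq S\cap S'$ contribute to $\langle G_S,G_{S'}\rangle$. Hence $|\langle G_S,G_{S'}\rangle|\le\epsilon_{|S\cap S'|}^2$, where $\epsilon_j=2^{-\rho_a^{s-j}}$. Also $\Pr(|S\cap S'|>j)\le(s^2/p)^{j+1}$. For every $j<s$ we therefore have $\chi^2\le\epsilon_j^4+(s^2/p)^{j+1}$. Lemma~\ref{le:sq} gives
\[
\cost_p(s,\Delta)\ge\tfrac1{12}\min\big\{4^{\rho_a^{s-j}},\ (p/s^2)^{(j+1)/2}\big\}.
\]
If $c>1$, choose $a<\alpha$ and $\gamma\in(0,1)$ with $c(1-\gamma)\log\rho_a>\log\rho_\alpha$, and take $j=\lfloor\gamma s\rfloor$. Then $\rho_a^{s-j}/\log p\to\infty$ and $j\to\infty$. Both terms in the minimum grow faster than every power of $p$. \qed

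\scsection{References}

\begin{description}
\item Arpe, J. and Mossel, E. (2008). Multiple random oracles are better than one. arXiv:0804.3817.

\item Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. {\em The Annals of Statistics}, 49(6):3070--3102.

\item Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. {\em Proceedings of the 26th ACM Symposium on Theory of Computing}, 253--262.

\item Boeken, P., Forr\'e, P., and Mooij, J.~M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

\item B\"uhlmann, P., Kalisch, M., and Maathuis, M.~H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. {\em Biometrika}, 97(2):261--278.

\item Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. arXiv:2506.00764.

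\item Cornacchia, E., Mikulincer, D., and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em Journal of the Royal Statistical Society: Series B}, 70(5):849--911.

\item Fan, J., Ma, Y., and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high dimensional varying coefficient models. {\em Journal of the American Statistical Association}, 109(507):1270--1284.

\item Hairer, M. and Pillai, N.~S. (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. {\em The Annals of Probability}, 41(4):2544--2598.

\item Kalai, A.~T. and Teng, S.-H. (2008). Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.

\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. {\em Journal of the ACM}, 45(6):983--1006.

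\item Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. {\em Journal of the American Statistical Association}, 107(499):1129--1139.

\item Liu, J., Li, R., and Wu, R. (2014). Feature selection for varying coefficient models with ultrahigh dimensional covariates. {\em Journal of the American Statistical Association}, 109(505):266--274.

\item Mossel, E., O'Donnell, R., and Servedio, R.~A. (2004). Learning functions of $k$ relevant variables. {\em Journal of Computer and System Sciences}, 69(3):421--434.

\item Norris, J. (1986). Simplified Malliavin calculus. {\em S\'eminaire de Probabilit\'es XX}, Lecture Notes in Mathematics 1204, 101--130.

\item Paciorek, C.~J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. {\em Statistical Science}, 25(1):107--125.

\item Sauer, T., Yorke, J.~A., and Casdagli, M. (1991). Embedology. {\em Journal of Statistical Physics}, 65:579--616.

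\item Tong, Z., Cai, Z., Yang, S., and Li, R. (2023). Model-free conditional feature screening with FDR control. {\em Journal of the American Statistical Association}, 118(544):2575--2587.

\item Uhler, C., Raskutti, G., B\"uhlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. {\em The Annals of Statistics}, 41(2):436--463.

\item van der Vaart, A.~W. and Wellner, J.~A. (1996). {\em Weak Convergence and Empirical Processes}. Springer, New York.

\item Wen, C., Pan, W., Huang, M., and Wang, X. (2018). Sure independence screening adjusted for confounding covariates with ultrahigh dimensional data. {\em Statistica Sinica}, 28:293--317.

\item Zhou, Y., Liu, J., Hao, Z., and Zhu, L. (2018). Model-free conditional feature screening with exposure variables. arXiv:1804.03637.

\item Zhu, L.~P., Li, L., Li, R., and Zhu, L.~X. (2011). Model-free feature screening for ultrahigh-dimensional data. {\em Journal of the American Statistical Association}, 106(496):1464--1475.
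\end{description}

\end{document}
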